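# Minimax Drift Estimation for Multidimensional Diffusion Processes under Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

A $d$-dimensional diffusion with constant nondegenerate diffusion matrix is observed at $n$ steps of length $h$, where $nh^2\le1$ and $T=nh\ge(\log n)^6$. A non-anticipating adversary may move the state $m$ times to points of norm at most $R$, and the diffusion continues from there. Put $\rho=T^{-1/2}+m\sqrt h/T$ and $\lambda=1+m/T$. For a stable affine drift $Bx+b$ with parameters in a compact set, and $R$ between a large constant and a power of $n$, we show that the minimax rates are $1\wedge\rho\lambda^{1/2}$ for $B$ and $1\wedge\rho\min(R\lambda^{1/2},\lambda^d)$ for $b$. The dimension thus enters the exponent of a parametric rate. For smooth, Lipschitz, dissipative drifts built from a finite dictionary, and fixed large $R$, the rate is $1\wedge\rho\lambda^{k/2}$, where $k<\infty$ is the largest order to which a nonzero combination of the dictionary vanishes. Upper and lower bounds match up to constants. In the affine model, about $T$ shocks of size at most $\sqrt n$ make the minimum density power divergence estimator inconsistent, although the rate $T^{-1/2}$ is still attainable. Finally, in dimension two, $16T\log T$ shocks of unrestricted size rule out uniformly consistent estimation of $B$, even from a continuous record.

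## 1 Introduction

High-frequency records often contain movements that a fitted diffusion model did not generate. To protect inference against them, Barick (2026) extends the minimum density power divergence estimator (MDPDE) to multidimensional diffusions. For uncontaminated data with $nh^2\to0$, the drift estimator is shown to be asymptotically normal with error of order $T^{-1/2}$. Its robustness is examined by simulating the drift $Bx+b$ and adding errors to some recorded values.

The events that motivate that paper, such as crashes and policy interventions, are of a different kind. They move the state itself, and the process continues from its new position. We call them *shocks*, and we ask how many shocks any estimator can tolerate.

Shocks do two kinds of harm. First, they spoil $m$ of the $n$ increments. The drift shifts a standardized increment only by order $\sqrt h$, so classical robust statistics suggests the error
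$$\rho=\frac{1}{\sqrt h}\Big(\frac1{\sqrt n}+\frac mn\Big)=T^{-1/2}+\frac{m\sqrt h}{T}.$$
Second, shocks decide where the drift is observed. Put $\lambda=1+m/T$. Regular resets to one point keep the state within a distance of order $\lambda^{-1/2}$ of that point, and two different drifts may nearly agree there.

We prove that the two effects multiply. Under the assumptions of Section 3, the error for $B$ is $\rho\lambda^{1/2}$, so consistency requires $m/n=o(h^{2/3})$ rather than $o(h^{1/2})$. The intercept can be much harder to estimate. After a reset to a distant point, the state follows an almost deterministic arc, and a nonconstant affine function can vanish to order $d$ along that arc. The error for $b$ then becomes $\rho\lambda^d$, and consistency requires $m/n=o(h^{(2d+1)/(2d+2)})$. In the schemes that give these lower bounds, every shock returns the state to one fixed target.

Section 2 reviews earlier work. Section 3 gives the model, the estimator and the main results. Section 4 evaluates the thresholds for the simulation design of Barick (2026), and Section 5 concludes. All proofs are in the Appendix.

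## 2 Literature Survey

The density power divergence is due to Basu et al. (1998), and Lee and Song (2013) applied it to scalar diffusions. Nakagawa and Shimizu (2026) treat the $\gamma$-divergence, with limit theory for clean data and conditional influence functions. Eguchi and Masuda (2025) prove that related quasi-likelihoods for the volatility withstand discontinuous contamination. The distinction between outliers that affect only the record and outliers that enter the dynamics goes back to Fox (1972).

For jump diffusions, Mai (2014), Gloter, Loukianova and Mai (2018), and Amorino and Gloter (2020) estimate the drift efficiently by filtering out the jumps. There the jump mechanism is a fixed part of an ergodic model. Here it is arbitrary and may change with $n$.

In discrete time, Kim and Lavaei (2026a, b) give error bounds for system identification under sparse attacks on the state. Ruwanpathirana and Tyagi (2026) treat corrupted observations of a linear system. With a fixed step, one step of nondegenerate noise already spreads the state over a region of fixed size. This fails as $h\to0$, which is the source of the powers of $\lambda$ in our rates. We know of no earlier minimax rates for the drift under shocks in this regime.

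Several of our tools come from earlier work.

- The lower bounds combine the contamination argument of Huber (1964), as used by Chen, Gao and Ren (2018), with confinement by resetting (Evans and Majumdar, 2011).
- The estimator minimizes a maximum of bounded estimating functions, like the regression depth estimator (Rousseeuw and Hubert, 1999; Gao, 2020).
- Standard bounds for adaptively chosen regressors lose a logarithm (Lai and Wei, 1982), including those under the block small-ball condition of Simchowitz et al. (2018). We avoid this loss with weights built online, an idea taken from Deshpande et al. (2018) and Khamaru et al. (2021). Our weights must be bounded, and we obtain them from the exponential weights algorithm.
- Our example with unrestricted shocks uses rapidly growing regressors chosen from the past noise. This mechanism is related to the example of Lai and Wei (1982) and to the lower bounds of Khamaru et al. (2021), Lattimore (2023) and Chen et al. (2026).

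## 3 Minimax Theory for Diffusion Processes under Shocks

### 3.1 The Shock Model

Consider
$$dX_t=a(X_t,\beta)\,dt+\Lambda\,dW_t+dJ_t,\qquad a(x,\beta)=a_0(x)+\beta\phi(x).\tag{3.1}$$
The functions $a_0:\mathbb R^d\to\mathbb R^d$ and $\phi:\mathbb R^d\to\mathbb R^q$ are known. The matrix $\beta$ lies in a compact set $\Theta\subset\mathbb R^{d\times q}$ with nonempty interior. We take $\Lambda=\Sigma^{1/2}$, where $\Sigma$ lies in a compact set of positive definite matrices, possibly a single point. The data are $X_{t_i}$, where $t_i=ih$ and $0\le i\le n$. For $u\in\mathbb R^q$ we write $f_u=u^\top\phi$.

A *shock scheme* in $\mathcal J(m,R)$ consists of a filtered probability space carrying an $(\mathcal F_t)$-Brownian motion $W$, an $\mathcal F_0$-measurable $X_0$, and an adapted, right-continuous, piecewise constant process $J$. We require that $J$ has at most $m$ jumps in $(0,T]$, and that $|X_t|\le R$ at $t=0$ and at every jump time. As in Huber's model, the scheme is unknown and may depend on the true parameter.

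**Assumption 3.1 (Sampling).** $nh^2\le1$, $T=nh\ge(\log n)^6$ and $0\le m\le n$.

We treat two classes of drifts.

**Assumption 3.2 (Affine drift).** $a_0=0$, $\phi(x)=(x^\top,1)^\top$ and $\beta=(B,b)$. For every $\beta\in\Theta$, the eigenvalues of $B$ have negative real parts.

**Assumption 3.3 (Drift of order $k$).**

- (B1) $a_0$ and $\phi$ are globally Lipschitz, and $x^\top a(x,\beta)\le C-c|x|^2$ on $\mathbb R^d\times\Theta$ for some $c,C>0$.
- (B2) $\phi$ is of class $C^{k+1}$. For every $x$ and every $u\ne0$, some derivative of $f_u$ of order $0,1,\dots,k$ is nonzero at $x$. The integer $k\ge0$ is the smallest with this property.

**Example 1.** Let $d=1$, $a_0(x)=-x$ and $\phi(x)=(1,\cos x,\sin x,\dots,\cos jx,\sin jx)^\top$. A nonzero $f_u$ has at most $2j$ zeros per period, counted with multiplicity, and $(1-\cos x)^j$ has a zero of order $2j$. Hence Assumption 3.3 holds with $k=2j$.

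We call $r_n$ the *minimax rate* for a component $g(\beta)$ if the following two statements hold. Suprema are over $\beta$, $\Sigma$ and $\mathcal J(m,R)$.

1. For every $\eta>0$ there are a constant $C$ and an estimator $\hat g$ such that $\sup\mathbb P(|\hat g-g(\beta)|>Cr_n)\le\eta$ for all large $n$.
2. There is $c>0$ such that, for all large $n$, every estimator satisfies $\sup\mathbb P(|\hat g-g(\beta)|\ge cr_n)\ge1/4$.

### 3.2 Estimation and Main Results

Suppose that $R\le n^\gamma$ for a fixed $\gamma>0$. If $\rho>1$, the upper bounds below are trivial, so let $\rho\le1$. Put $L=\log n$. For a small constant $\tau_0\le 1$ and a large constant $C_0\ge1$, define
$$\ell=\lfloor\tau_0/(\lambda h)\rfloor,\qquad\tau=\ell h,\qquad K=\lfloor n/\ell\rfloor,\qquad\zeta=C_0\rho,\qquad\kappa=L^2\rho .$$
The estimator uses the first $K\ell$ increments, divided into $K$ blocks of length $\ell$. Let $\|u\|_\nu=\max_r\nu_r|u_r|$, with the following weights:

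- under Assumption 3.2, $\nu_1=\dots=\nu_d=\sqrt\tau$ and $\nu_{d+1}=\max(\tau^d,\sqrt\tau/R)$;
- under Assumption 3.3, $\nu_r=\tau^{k/2}$ for all $r$.

Each row of $\beta$ is estimated separately. Fix a row, and let $y_i$ be the corresponding coordinate of
$$h^{-1/2}\{X_{t_i}-X_{t_{i-1}}-ha_0(X_{t_{i-1}})\}.$$
Let $G$ be the set of points of $n^{-\gamma-1}\mathbb Z^q$ in a fixed large ball. Write $f_{u,i}=f_u(X_{t_{i-1}})$ and $I_u=\{i\le K\ell:|f_{u,i}|\ge\kappa\}$.

Consider the $2q$ sets $V=\{u\in G-G:\pm\nu_ru_r\ge\zeta\}$, and discard the empty ones. For each $V$ we construct signs $w_i$ recursively. Define
$$g_i(u)=\begin{cases}w_if_{u,i},&i\notin I_u,\\ \kappa/2,&i\in I_u.\end{cases}$$
In block $j$, use the probability vector $p$ on $V$ and the signs given by
$$p_u\propto\exp\Big(-\frac{\sqrt{L/K}}{\ell\kappa}\sum_{i\le(j-1)\ell}g_i(u)\Big),\qquad w_i=\operatorname{sgn}\sum_{u\in V}p_uf_{u,i}\mathbf 1\{i\notin I_u\}.\tag{3.2}$$
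Put $w_i^u=\operatorname{sgn}f_{u,i}$ for $i\in I_u$, and $w^u_i=w_i$ otherwise. With $\psi=\tanh$, the estimator $\hat\theta$ of the row minimizes over $\vartheta\in G$ the criterion
$$S(\vartheta)=\max_V\max_{u\in V}\Big\{\sum_iw_i^u\,\psi\big(y_i-\sqrt h\,f_{\vartheta,i}\big)-\frac{L}{\sqrt n}|I_u|\Big\}.\tag{3.3}$$
If every $V$ is empty, take any point of $G$. The estimator uses the bounds $m$ and $R$, but not $\Sigma$.

**Theorem 1 (Affine drift).** *Let Assumptions 3.1 and 3.2 hold. There is a constant $R_0\ge1$ such that, for $R_0\le R\le n^\gamma$, the minimax rates are*
$$1\wedge\rho\lambda^{1/2}\quad\text{for }B,\qquad\qquad 1\wedge\rho\min\big(R\lambda^{1/2},\lambda^{d}\big)\quad\text{for }b.$$

For nonlinear drifts and bounded shocks, the exponent is set by the order of vanishing.

**Theorem 2 (Drift of order $k$).** *Let Assumptions 3.1 and 3.3 hold. There is a constant $R_0\ge1$ such that, for every fixed $R\ge R_0$, the minimax rate for $\beta$ is $1\wedge\rho\lambda^{k/2}$.*

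These rates give exact conditions for consistency.

**Corollary 1 (Tolerable number of shocks).** *In the setting of Theorem 1, put $k=1$ for $B$, $k=1$ for $b$ when $R$ is fixed, and $k=2d$ for $b$ when $R\ge n^d$. In the setting of Theorem 2, let $k$ be as given there. In each case, a uniformly consistent estimator exists if and only if*
$$m/n=o\big(h^{(k+1)/(k+2)}\big)\qquad\text{and}\qquad m^k=o(T^{k+1}).$$
*For $k\ge1$, the rate $T^{-1/2}$ is attainable if and only if $m=O(T)$.*

**Remark 1.** In Example 1, the Fisher information is positive definite for every $j$, and the rate for clean data is always $T^{-1/2}$. As $j$ grows, the tolerable number of shocks decreases towards order $T$. Identifiability and nonsingular information therefore do not determine resistance to shocks.

We next compare the MDPDE with these rates. When $\Sigma$ is known, the MDPDE $\hat\beta^\alpha$ of Barick (2026) maximizes over $\Theta$ the function
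$$\sum_{i=1}^n\exp\big(-\tfrac\alpha2|r_i(\beta)|^2\big),\qquad r_i(\beta)=h^{-1/2}\Lambda^{-1}\{X_{t_i}-X_{t_{i-1}}-ha(X_{t_{i-1}},\beta)\}.$$

**Theorem 3 (The MDPDE under shocks).** *Let Assumptions 3.1 and 3.2 hold, with $\Sigma$ known, $\alpha>0$ fixed, and the true value $\beta_0$ interior to $\Theta$. Let $m\to\infty$, $m\le T$ and $R=\sqrt n$. There are schemes in $\mathcal J(m,R)$ under which, for every $\eta>0$, some $c>0$ satisfies*
$$\liminf_{n\to\infty}\mathbb P\big(|\hat\beta^\alpha-\beta_0|>c\sqrt{m/T}\big)\ge1-\eta .$$

The minimax rate in this range is $T^{-1/2}$, so the MDPDE loses at least a factor $\sqrt m$. Our last result shows that the size restriction in Theorem 1 cannot be dropped.

**Theorem 4 (Shocks of unrestricted size).** *Let $d=2$, $a(x,\beta)=Bx$, $\Sigma=I$ and $0<\delta\le1$. If $T$ is large and $m\ge16T\log T$, then every estimator $\hat B$ based on the whole path $(X_t)_{t\le T}$ satisfies*
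$$\sup\mathbb P\big(\|\hat B-B\|\ge\delta/2\big)\ge1/4 .$$
*Here $\|\cdot\|$ is the operator norm, and the supremum is over $\mathcal J(m,\infty)$ and symmetric $B$ with $\|B+I\|\le\delta$.*

**Remark 2.** In Theorem 4 the time and size of every shock are observed exactly. The obstruction is therefore not a failure to detect outliers.

## 4 The Simulation Design Revisited

Barick (2026) simulates an affine drift with $d=2$ and $h=n^{-0.55}$. For this design, Corollary 1 gives the following necessary and sufficient conditions.

| Goal | Size bound | Fraction $m/n$ of shocks |
|---|---|---|
| Consistency for $B$ | $R_0\le R\le n^\gamma$ | $o(n^{-11/30})$ |
| Consistency for $b$ | $R\ge R_0$ fixed | $o(n^{-11/30})$ |
| Consistency for $b$ | $R=n^2$ | $o(n^{-11/24})$ |
| Rate $T^{-1/2}$ for $B$ | $R_0\le R\le n^\gamma$ | $O(n^{-11/20})$ |

No fixed positive fraction of shocks is tolerable. This does not conflict with the stable estimates reported there at contamination levels of 5% to 20%. Those experiments use independent additive errors, which do not enter the dynamics.

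## 5 Conclusion

For the two classes of drifts studied here, the cost of shocks is the product of a contamination term and a confinement factor. In the affine model, an optimal estimator absorbs a bounded number of polynomially large shocks per unit time with no loss of rate, while the MDPDE does not. Our estimator is a grid search whose purpose is to establish the rates. Practical algorithms, adaptation to unknown $m$, and drifts that are nonlinear in the parameter are not treated here.

## A Appendix

The constants $c,C$ may depend on the model, on $\gamma$ and on $\eta$. Under Assumption 3.3 they may also depend on the fixed $R$. They never depend on $C_0$ or on the scheme. We write $\mathbb P_x,\mathbb E_x$ for the diffusion without shocks, with parameter $\beta$, started at $x$. Under Assumption 3.2, $\mu=-B^{-1}b$.

We use one standard consequence of Girsanov's theorem. Let two diffusions have the same $\Lambda$, the same starting point, and globally Lipschitz drifts $a,a'$. Their laws on $[0,t]$ satisfy
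$$\mathrm{KL}=\tfrac12\,\mathbb E\int_0^t|\Lambda^{-1}(a-a')(X_s)|^2ds,\qquad\mathrm{TV}\le\sqrt{\mathrm{KL}/2},\tag{A.1}$$
where the expectation is under $a$.

### A1 Proof of Theorems

#### A1.1 Lower bounds in Theorems 1 and 2

Fix $\Sigma$ and an interior point $\beta$ of $\Theta$. We apply Lemma A.2 and use its notation $\ell_*$ and $D$. Note that $1\wedge\ell_*h\le10/\lambda$. Under either assumption on the drift, the standard moment bounds give
$$\mathbb E_x|X_t-x|^{2j}\le C_{x,j}(t\wedge1)^j,\qquad j\ge1.$$

If two laws of the data are within total variation $1/2$, then under one of them any estimator errs by at least half the parameter difference with probability at least $1/4$. In each case below, we take $\delta$ to be a small constant times the claimed rate. Then $\beta'\in\Theta$ and $D\le\rho/10$, and the lower bound follows.

**Step 1 (The matrix $B$).** Take $x_*=\mu$ and $a(x,\beta')-a(x,\beta)=\delta(x-\mu)$. Then $B'-B=\delta I$ and $D\le C\delta\lambda^{-1/2}$.

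**Step 2 (The intercept).** Choose the interior point so that $B$ has distinct eigenvalues. Then there is $v\in\mathbb R^d$ for which $v,B^\top v,\dots,(B^\top)^{d-1}v$ is a basis. Choose $y$ with $v^\top y=1$ and $v^\top B^jy=0$ for $1\le j<d$. By Taylor's formula and stability,
$$|1-v^\top e^{Bt}y|\le C(t\wedge1)^d .$$
Put $r=R/(2|y|)$ and $x_*=\mu+ry$, and define $\beta'$ by
$$a(x,\beta')-a(x,\beta)=\delta e_1\{1-r^{-1}v^\top(x-\mu)\}.$$
If $R_0$ is large, then $|x_*|\le R$, $|\beta'-\beta|\le C\delta$ and $|b'-b|\ge\delta/2$.

Under $\mathbb P_{x_*}$ we have $X_t=\mu+re^{Bt}y+\int_0^te^{B(t-s)}\Lambda\,dW_s$. The integral has second moment at most $C(t\wedge1)$. Therefore
$$D\le C\delta\big(\lambda^{-d}+R^{-1}\lambda^{-1/2}\big).$$

**Step 3 (Drift of order $k$).** Let $k\ge1$. By minimality of $k$, there are a unit vector $u$ and a point $x_*$ at which all derivatives of $f_u$ of order less than $k$ vanish. Taylor's formula near $x_*$ and the Lipschitz property elsewhere give $|f_u(x)|\le C|x-x_*|^k$ for all $x$. Take $R_0\ge|x_*|$ and $\beta'=\beta+\delta e_1u^\top$. Then $D\le C\delta\lambda^{-k/2}$. For $k=0$, the same bound holds with $x_*=0$ and any unit vector $u$. ∎

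#### A1.2 Upper bounds in Theorems 1 and 2

Put $M=\sqrt n+m=n\sqrt h\,\rho$. Since $\rho\le1$, we have $\lambda\le2h^{-1/2}$, so $\ell\to\infty$. For large $n$,
$$\frac{\tau_0}{2\lambda}\le\tau\le\frac{\tau_0}\lambda,\qquad K\ge\frac{T+m}{2\tau_0},\qquad K\ell\ge\frac n2,\qquad\log|G-G|\le CL .$$

**Step 1 (Regression form).** We claim that
$$y_i=\sqrt h\,f_{\theta,i}+\xi_i+\varepsilon_i,\qquad\mathbb E\sum_i(1\wedge|\varepsilon_i|)\le CM.\tag{A.2}$$
Here $\theta\in G$ is within $C\rho$ of the row to be estimated. The variable $\xi_i$ is $\mathcal F_{t_i}$-measurable, independent of $\mathcal F_{t_{i-1}}$, and $N(0,\sigma^2)$ with $\sigma\le C$.

Under Assumption 3.2, start with the relevant row of $h^{-1}\int_0^he^{Bs}ds\,(B,b)$, which is within $Ch$ of the true row. Let $\xi_i$ be the relevant coordinate of $h^{-1/2}\int_{t_{i-1}}^{t_i}e^{B(t_i-s)}\Lambda\,dW_s$. Then $\varepsilon_i=0$ whenever $(t_{i-1},t_i]$ contains no shock.

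Under Assumption 3.3, start with the true row, and take $\xi_i$ from $h^{-1/2}\Lambda(W_{t_i}-W_{t_{i-1}})$. On an interval without shocks, $\varepsilon_i$ equals $h^{-1/2}$ times the Euler remainder of the unshocked diffusion started at $X_{t_{i-1}}$. This quantity has conditional absolute mean at most $Ch(1+|X_{t_{i-1}}|)$. By Lemma A.1, these intervals contribute at most $Cnh\le C\sqrt n$.

In both cases, intervals with shocks contribute at most $m$. Rounding to $G$ contributes at most $Cn\cdot n^{-\gamma-1}R\le C$. This proves (A.2).

**Step 2 (The signs detect every large error).** We show that, with probability at least $1-\eta/2$,
$$\sum_ig_i(u)\ge cn\zeta\qquad\text{for all }V\text{ and all }u\in V.\tag{A.3}$$

By Lemma A.1 and Markov's inequality, there is $H$ such that, with probability at least $1-\eta/4$, at least half the blocks start in $\{|x|\le HR\}$. Take $c_0,\tau_1$ from Lemma A.3 for this $H$, and set $\tau_0=\min(\tau_1,c_0/16)$.

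Fix $V$. In block $j$ the vector $p=p^{(j)}$ is $\mathcal F_{(j-1)\tau}$-measurable. By (3.2),
$$\sum_up_ug_i(u)=\Gamma_p(X_{t_{i-1}})\ge0,$$
with $\Gamma_p$ as in Lemma A.3. Continue the diffusion from $X_{(j-1)\tau}$ without shocks, driven by the same $W$. Let $F_j\in[0,1]$ be the fraction of the block's $\ell$ times $t_{i-1}$ at which this continuation satisfies $\Gamma_p\ge c_0\zeta$.

The variable $F_j$ is $\mathcal F_{j\tau}$-measurable. By Lemma A.3, its conditional mean is at least $c_0$ when the block starts in the ball. Azuma's inequality gives $\sum_jF_j\ge c_0K/4$ on the event above, outside a set of probability $o(1)$.

The continuation coincides with $X$ except in at most $m\le2\tau_0K\le c_0K/8$ blocks. Hence
$$\sum_j\sum_{i\in\text{block }j}\sum_up^{(j)}_ug_i(u)\ge\frac{c_0K}8\,\ell\,c_0\zeta\ge\frac{c_0^2}{16}n\zeta.$$

We now use the regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For arbitrary $z_j(u)\in[-1,1]$, $s>0$ and $p^{(j)}_u\propto\exp(-s\sum_{j'<j}z_{j'}(u))$, it states that
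$$\sum_{j\le K}\sum_up^{(j)}_uz_j(u)\le\min_u\sum_{j\le K}z_j(u)+\frac{\log|V|}s+\frac{sK}2 .$$
Apply it with $z_j(u)=(\ell\kappa)^{-1}\sum_{i\in\text{block }j}g_i(u)$ and $s=\sqrt{L/K}$. Passing from the weighted sum to any single $u$ costs at most
$$C\ell\kappa\sqrt{KL}\le Cn\rho L^{5/2}K^{-1/2}=o(n\rho),$$
because $K\ge L^6/2$. This proves (A.3).

**Step 3 (Noise terms).** Let $v_{u,i}$ be $\sqrt h$ times the truncation of $f_{u,i}$ to $[-\kappa,\kappa]$. Put $c_\psi=\mathbb E\psi'(\xi_1)$, which is bounded away from zero. With probability at least $1-\eta/2$, the following hold for all $V$ and all $u\in V$:
$$\sum_i(1\wedge|\varepsilon_i|)\le CM,\qquad\Big|\sum_iw_i^u\psi(\xi_i)\Big|\le C\sqrt n+\frac L{\sqrt n}|I_u|,\tag{A.4}$$
$$\Big|\sum_iw_i^uv_{u,i}\{\psi'(\xi_i)-c_\psi\}\Big|\le C\sqrt h\,\kappa\sqrt{nL}=o(M).\tag{A.5}$$

The first bound follows from (A.2) and Markov's inequality. The variables $w_i$, $w_i^u$, $v_{u,i}$ and $\mathbf 1\{i\in I_u\}$ are $\mathcal F_{t_{i-1}}$-measurable. So (A.5) follows from Azuma's inequality and a union bound.

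For the second bound, each of the at most $2q$ sums $\sum_iw_i\psi(\xi_i)$ is centered with variance at most $n$, and Chebyshev's inequality applies. The difference $Z_u=\sum_i(w_i^u-w_i)\psi(\xi_i)$ is a martingale whose increments are bounded by $2\cdot\mathbf 1\{i\in I_u\}$. Therefore
$$\mathbb E\exp\big(\pm sZ_u-2s^2|I_u|\big)\le1 .$$
With $s=L/(2\sqrt n)$, a union bound gives $|Z_u|\le2s|I_u|+CL/s$ for all $u$, with probability $1-o(1)$. This proves (A.4).

**Step 4 (Comparison).** Work on the events of Steps 2 and 3. Since $|\psi(x+\varepsilon)-\psi(x)|\le2(1\wedge|\varepsilon|)$, (A.4) gives $S(\theta)\le CM$.

Let $\vartheta\in G$ be such that $u=\theta-\vartheta$ has $\|u\|_\nu\ge\zeta$. Then $u$ belongs to some $V$. Monotonicity of $\psi$ and Taylor's formula give
$$w_i^u\psi(\xi_i+\sqrt hf_{u,i})\ge w_i^u\psi(\xi_i+v_{u,i})\ge w_i^u\psi(\xi_i)+w_i^uv_{u,i}\psi'(\xi_i)-h\kappa^2 .$$
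Moreover $w_i^uv_{u,i}=\sqrt h\{g_i(u)+\frac\kappa2\mathbf 1\{i\in I_u\}\}$, and $nh\kappa^2=ML^4\rho\sqrt h=o(M)$. Summing over $i$ and using (A.3)–(A.5), we obtain
$$S(\vartheta)\ge c\sqrt h\,n\zeta+\Big(\frac{c_\psi\sqrt h\,\kappa}2-\frac{2L}{\sqrt n}\Big)|I_u|-CM .$$
The bracket is nonnegative for large $n$, since $\sqrt h\,\kappa\ge L^2/\sqrt n$. Thus $S(\vartheta)\ge(cC_0-C)M$, which exceeds $S(\theta)$ when $C_0$ is large.

It follows that $|\hat\theta_r-\theta_r|\le C_0\rho/\nu_r$ for every $r$. The error is also $O(1)$, because $G$ is bounded. Since $\tau$ is of order $1/\lambda$, these are the stated rates. Applying the argument to each row with $\eta/d$ in place of $\eta$ completes the proof. ∎

#### A1.3 Proof of Corollary 1

For large $n$ we have $\lambda\le n$, so in each case the rate is of order $1\wedge\rho\lambda^{k/2}$. This tends to zero if and only if $\lambda^k/T\to0$ and $(m/T)^{k+2}h\to0$, which are the stated conditions. When they hold, letting $\eta$ decrease slowly gives a uniformly consistent estimator. When they fail, the lower bound excludes one. The last claim follows from $T^{-1/2}\le\rho\le\lambda T^{-1/2}$, which holds because $Th\le1$. ∎

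#### A1.4 Proof of Theorem 3

Put $x=\sqrt{n/m}\,e_1$ and $x'=x+ha(x,\beta_0)+\sqrt h\,\Lambda e_1$. Both have norm at most $\sqrt n$ for large $n$. Start at $0$, and apply shocks only at the last $3\lfloor m/3\rfloor$ observation times. At those times, place the state successively at $0,x,x',0,x,x',\dots$.

Suppose that $|\hat\beta^\alpha-\beta_0|\le c\sqrt{m/T}$ with $c$ small. Then $\hat\beta^\alpha$ is an interior point, and differentiation in $B$ gives
$$\sum_{i=1}^n\Psi\big(r_i(\hat\beta^\alpha)\big)X_{t_{i-1}}^\top=0,\qquad\Psi(r)=re^{-\alpha|r|^2/2}.\tag{A.6}$$
The function $\Psi$ is bounded, odd and Lipschitz. We split the sum according to the type of transition.

- On an unshocked interval, $r_i(\hat\beta^\alpha)$ is the standardized Brownian increment plus two errors. The Euler error has $L^2$ norm $O(h)$. The parameter error is at most $Cc\sqrt{hm/T}(1+|X_{t_{i-1}}|)$. These intervals contribute $O_{\mathbb P}(\sqrt n+nh)+c\sqrt{nm}\,O_{\mathbb P}(1)$, where the $O_{\mathbb P}$ terms do not depend on $c$.
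- The first shocked transition contributes $O_{\mathbb P}(1)$, and the transitions $0\to x$ contribute nothing.
- For the transitions $x'\to0$, the residual tends to infinity in norm. They contribute $o(m|x|)=o(\sqrt{nm})$.
- The transitions $x\to x'$ all have the same residual $e_1+O(c)$. Their contribution has norm at least $c'\sqrt{nm}$, with $c'>0$ independent of small $c$.

Since $m\to\infty$ and $nh\le\sqrt n$, the last contribution exceeds the others with probability at least $1-\eta$ when $c$ is small and $n$ is large. On that event (A.6) fails. ∎

#### A1.5 Proof of Theorem 4

**Step 1 (Two laws for one segment).** Let $\varphi$ be the $N(0,1/\delta)$ density. Put
$$A=8\log T,\qquad\delta'=\delta+\delta^2/2,\qquad z(v)=(A-\delta'v^2)_+,\qquad\bar A=A-1-\delta/2 .$$
Then $\bar A=\int(A-\delta'v^2)\varphi(v)\,dv$. A Gaussian tail bound gives $\int z\varphi=(1+\varepsilon)\bar A$ with $0\le\varepsilon\le Ce^{-A/4}=CT^{-2}$.

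A segment is a triple $(Z,\sigma,g)$, where $Z$ is a scalar path on $[0,\sigma]$ with $Z_0=0$, and $g\in\mathbb R$. Write $U_t=Z_t+ge^{-t}$. We define two laws.

- Under $\mathbb Q_0$, $dZ=-Z\,dt+dW$, and $\sigma$ is an independent exponential time of rate $\bar A$. At time $\sigma$, draw $U_\sigma$ independently from the density proportional to $z\varphi$. This determines $g$.
- Under $\mathbb Q_1$, first draw $g$ from $\varphi$. Then $dZ=-Z\,dt-\delta U\,dt+dW$, and $\sigma$ has hazard rate $z(U_t)$. The process $U$ is a recurrent Ornstein–Uhlenbeck process, so $\sigma<\infty$ almost surely.

We compute densities at $\sigma=t$ with respect to $dt\,dg$ times the law on $[0,t]$ of the solution of $dZ=-Z\,dt+dW$. Since $\partial U_t/\partial g=e^{-t}$,
$$q_0=(1+\varepsilon)^{-1}e^{-(\bar A+1)t}z(U_t)\varphi(U_t).$$
Under the reference law, $dW=dU+U\,dt$. By Itô's formula, the Girsanov factor for $\mathbb Q_1$ is
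$$\exp\Big\{-\frac\delta2(U_t^2-g^2-t)-\delta'\int_0^tU_s^2\,ds\Big\}.$$
Using $\delta'v^2+z(v)\ge A$, we get
$$q_1=z(U_t)\varphi(U_t)\exp\Big\{\frac{\delta t}2-\int_0^t\big(\delta'U_s^2+z(U_s)\big)ds\Big\}\le(1+\varepsilon)q_0 .$$
Hence $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le\varepsilon$.

**Step 2 (Embedding in the plane).** We use $N=\lceil2AT\rceil$ consecutive segments, which requires $N-1\le m$ shocks. For a large number $Q$, put
$$\omega_j=\sum_{i<j}g_iQ^{-i},\qquad x_j=Q^j(1,-\omega_j)^\top .$$
Segment $j$ starts at $x_j$. Let $Y_j(t)$ be the state at time $t$ into that segment, minus $e^{-t}x_j$. Its second coordinate plays the role of $Z$.

In scenario 0, $B=-I$, so $dY_j=-Y_j\,dt+dW$. Generate $(\sigma_j,g_j)$ as under $\mathbb Q_0$. The scheme is adapted, because $x_{j+1}$ depends only on $g_1,\dots,g_j$. The law of the triples $(Y_j,\sigma_j,g_j)$ does not depend on $Q$.

In scenario 1, draw $g_1,\dots,g_N$ independently from $\varphi$ in advance, and set
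$$u=(1+\omega_{N+1}^2)^{-1/2}(\omega_{N+1},1)^\top,\qquad B=-I-\delta uu^\top.$$
End segment $j$ at hazard rate $z(U_t)$, as under $\mathbb Q_1$. Given $(g_j)$, this is a fixed matrix with $\|B+I\|=\delta$ and a scheme in $\mathcal J(m,\infty)$. The segments are then independent, and
$$dY_j=-Y_j\,dt-\delta u\big(u^\top Y_j+e^{-t}u^\top x_j\big)dt+dW .$$

**Step 3 (Comparison).** Let $Q\to\infty$ with $T$ and $(g_j)$ fixed. Then $u\to e_2$ and $u^\top x_j\to g_j$. So the coefficients of the last equation converge to those of $dY_j=-Y_j\,dt-\delta e_2U\,dt+dW$.

By (A.1), which also holds for these time-dependent drifts, the law of $Y_j$ converges in total variation on every bounded time interval. The limiting lifetime is finite, so the law of the stopped segment converges as well. Dominated convergence lets us integrate over $(g_j)$.

In this limit, as in scenario 0, the first coordinate of $Y_j$ is an independent Ornstein–Uhlenbeck process of rate one, run until $\sigma_j$. By Step 1, for large $Q$ the two laws of $(Y_j,\sigma_j,g_j)_{j\le N}$ are within $N\varepsilon+1/8$ in total variation.

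On the event $\sum_j\sigma_j>T$, the record is the same function of these triples in both scenarios. All hazard rates are at most $A$, so this event has probability tending to one as $T\to\infty$, uniformly in $Q$. Also $N\varepsilon\to0$. For large $T$, and then large $Q$, the two laws of the record are therefore within $1/2$. The matrices in the two scenarios are always at distance $\delta$, and the claim follows. ∎

### A2 Some Lemmas with Proofs

**Lemma A.1 (Moment bound).** *Let Assumption 3.2 or 3.3 hold and let $R\ge1$. Every scheme in $\mathcal J(m,R)$ satisfies $\sup_{t\le T}\mathbb E|X_t|^2\le CR^2$.*

*Proof.* Let $P=\int_0^\infty e^{B^\top s}e^{Bs}ds$ under Assumption 3.2, and $P=I$ under Assumption 3.3. Uniformly on $\Theta$, the eigenvalues of $P$ are bounded above and away from zero, and $x^\top Pa(x,\beta)\le C-c|x|^2$.

Put $s=(x^\top Px-\|P\|R^2)_+$ and $F(x)=s^3$. The generator $\mathcal L$ of the diffusion satisfies
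$$\mathcal LF\le3s^2(C-cs)+Cs(s+R^2)\le-c'F+CR^6 .$$
The function $F$ vanishes at $X_0$ and immediately after every shock. Itô's formula for $e^{c't}F(X_t)$, with localization, gives $\mathbb EF(X_t)\le CR^6$. The claim follows from Jensen's inequality. ∎

**Lemma A.2 (Resetting).** *Let Assumption 3.1 and either Assumption 3.2 or 3.3 hold. Let $\beta,\beta'\in\Theta$ and $|x_*|\le R$. Put $\ell_*=n\wedge\lceil4n/m\rceil$, with $\ell_*=n$ if $m=0$. Suppose that*
$$D^2:=\sup_{t\le\ell_*h}\mathbb E_{x_*}\big|\Lambda^{-1}\{a(X_t,\beta')-a(X_t,\beta)\}\big|^2\le\rho^2/100 .$$
*For large $n$ there are schemes in $\mathcal J(m,R)$ for $\beta$ and for $\beta'$ under which the laws of the data are within $1/2$ in total variation. Both start at $x_*$, and all their shocks are resets to $x_*$.*

*Proof.* Suppose first that $m\le\sqrt n$, so that $\rho\le2T^{-1/2}$. Under both parameters, reset at the multiples of $\ell_*h$ in $(0,T)$. There are at most $m$ of these. The pieces between resets are independent, so (A.1) gives $\mathrm{KL}\le TD^2/2\le1/50$, and the claim follows.

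Now let $m>\sqrt n$. Then $\rho\le2m/(n\sqrt h)$, and $4n/m\le\ell_*\le5n/m$ for large $n$. Let $p,p'$ be the two transition densities over time $h$. Under $\beta$, given $X_{t_{i-1}}=x$ and $X_{t_i-}=y$, reset at $t_i$ with probability
$$\big(1-p'(x,y)/p(x,y)\big)_+.$$
Also reset whenever $\ell_*$ steps have passed since the last reset or the start. Under $\beta'$, use the same rule with $p$ and $p'$ exchanged. Under either parameter, a step that is not a forced reset has subprobability density $\min(p,p')$, and the remaining mass goes to $x_*$. The two laws of the data are therefore identical.

It remains to respect the budget $m$. The cycles between resets are independent and identically distributed. The subprobability law of the state $j$ steps into a cycle is dominated by $\mathbb P_{x_*}(X_{jh}\in\cdot)$. By (A.1), the Markov property and Jensen's inequality, a cycle is shorter than $\ell_*$ with probability at most
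$$\sum_{j<\ell_*}\mathbb E_{x_*}\mathrm{TV}\big(p(X_{jh},\cdot),p'(X_{jh},\cdot)\big)\le\frac{\ell_*\sqrt h\,D}2\le\frac12 .$$
If $m$ resets occur by time $T$, then at most $n/\ell_*\le m/4$ of the first $m$ cycles have full length. By Hoeffding's inequality, this has probability at most $e^{-m/8}$. Stop each scheme after $m$ resets. The resulting laws are within $2e^{-m/8}$ of each other. ∎

**Lemma A.3 (Excitation within a block).** *Let Assumption 3.2 or 3.3 hold, and let $R\ge1$ and $H\ge1$. There are $c_0,\tau_1\in(0,1]$ with the following property. They depend only on $H$ and the model, and also on $R$ under Assumption 3.3.*

*Let $\tau=\ell h\le\tau_1$, $\ell\ge d+2$ and $0<\zeta\le\kappa$. Let $p$ be a finitely supported probability vector on one of the half-spaces $\{u:\pm\nu_ru_r\ge\zeta\}$, and put*
$$\Gamma_p=\Big|\sum_up_uf_u\mathbf 1\{|f_u|<\kappa\}\Big|+\frac\kappa2\sum_up_u\mathbf 1\{|f_u|\ge\kappa\}.$$
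*Then, for all $|x|\le HR$,*
$$\frac1\ell\sum_{i=0}^{\ell-1}\mathbb P_x\big(\Gamma_p(X_{ih})\ge c_0\zeta\big)\ge c_0 .$$

*Proof.* For a compactly supported probability measure $\pi$, let $\|u\|_\pi$ be the maximum of $|f_u|$ on its support. Call $\pi$ *regular*, with constant $c_1\in(0,1]$, if for all $u$
$$\|u\|_\pi\ge c_1\|u\|_\nu,\qquad\pi\big(|f_u|\ge\|u\|_\pi/2\big)\ge c_1 .\tag{A.7}$$

**Step 1 (Regular measures).** Let $E=\{\Gamma_p\ge c_1^2\zeta/32\}$. We show that $\pi(E)\ge c_1/2$ for every regular $\pi$. Let $V_0=\{u:\|u\|_\pi\le2\kappa\}$ and $\omega=\sum_{u\notin V_0}p_u$.

Suppose that $\kappa\omega\le c_1\zeta/8$. Then $\omega\le1/8$. Since $p$ is supported on one half-space, the vector $\bar u=\sum_{u\in V_0}p_uu$ has $\|\bar u\|_\nu\ge\zeta/2$. On the support of $\pi$, the triangle inequality gives
$$|f_{\bar u}|\le\Big|\sum_up_uf_u\mathbf 1\{|f_u|<\kappa\}\Big|+\kappa\omega+2\kappa\sum_{u\in V_0}p_u\mathbf 1\{|f_u|\ge\kappa\}\le4\Gamma_p+\kappa\omega .$$
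By (A.7), $|f_{\bar u}|\ge c_1\zeta/4$ with $\pi$-probability at least $c_1$. At such points $\Gamma_p\ge c_1\zeta/32$.

Suppose instead that $\kappa\omega>c_1\zeta/8$. The function $\sum_{u\notin V_0}p_u\mathbf 1\{|f_u|\ge\kappa\}$ takes values in $[0,\omega]$, and by (A.7) its mean is at least $c_1\omega$. So it is at least $c_1\omega/2$ with probability at least $c_1/2$. At such points $\Gamma_p\ge c_1\kappa\omega/4\ge c_1^2\zeta/32$.

The next two steps use an elementary fact. For a polynomial $P$ of bounded degree on the unit ball, the coefficients and the Lipschitz constant are at most $C\sup|P|$. In particular, $|P|\ge\frac34\sup|P|$ on a fixed fraction of the ball.

**Step 2 (Drift of order $k$).** Let $\pi$ be uniform on the ball of radius $\sqrt\tau$ about $x$. For $|z|\le1$, Taylor's formula gives
$$f_u(x+\sqrt\tau z)=P(z)+O\big(\tau^{(k+1)/2}|u|\big),\qquad\deg P\le k.$$
By (B2) and compactness of $\{|x|\le HR\}\times\{|u|=1\}$, we have $\sup|P|\ge c\tau^{k/2}|u|$. For small $\tau_1$, the remainder is at most $\frac16\sup|P|$. Hence $\pi$ is regular, with a constant independent of $\tau$.

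For $\ell/2\le i<\ell$, the law of $x+\Lambda W_{ih}$ dominates $c\pi$. By (A.1), it is within $C\sqrt\tau$ in total variation of the law of $X_{ih}$. Thus $\mathbb P_x(X_{ih}\in E)\ge cc_1/2-C\sqrt\tau$, which proves the lemma in this case when $\tau_1$ is small.

**Step 3 (Affine drift).** Put $x_i=\mu+e^{Bih}(x-\mu)$ and $s=\lfloor\ell/(d+2)\rfloor$. For $s\le j<2s$, let $\pi_j$ be the average of the uniform laws on the $d+1$ balls of radius $\sqrt\tau$ centered at $x_j,x_{j+s},\dots,x_{j+ds}$. We check that $\pi_j$ is regular. The second condition in (A.7) follows by considering the ball on which $|f_u|$ attains its maximum.

For the first condition, write $u=(u',u_{d+1})$. Any one ball gives $\sqrt\tau|u'|\le\|u\|_{\pi_j}$. Since $|x_j|\le CR$,
$$|u_{d+1}|\le|f_u(x_j)|+CR|u'|\le CR\tau^{-1/2}\|u\|_{\pi_j}.$$
Let $\chi(z)=\sum_{r=0}^d\chi_rz^r$ be the characteristic polynomial of $e^{Bsh}$. By the Cayley–Hamilton theorem,
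$$\sum_{r=0}^d\chi_rf_u(x_{j+rs})=\chi(1)f_u(\mu).$$
The coefficients $\chi_r$ are bounded. The eigenvalues of $B$ are bounded above and away from zero in modulus, so $|\chi(1)|=|\det(I-e^{Bsh})|\ge c\tau^d$ for small $\tau_1$. Therefore
$$|u_{d+1}|\le|f_u(\mu)|+C|u'|\le C\tau^{-d}\|u\|_{\pi_j}.$$
Together these bounds give $\|u\|_{\pi_j}\ge c_1\|u\|_\nu$, with $c_1$ independent of $\tau$ and $R$.

For $s\le i<\ell$, the vector $X_{ih}$ is Gaussian with mean $x_i$ and covariance between $c\tau I$ and $C\tau I$. Its law therefore dominates a constant multiple of the uniform law on the ball about $x_i$. The indices $j+rs$ are distinct and lie in $[s,\ell)$. By Step 1,
$$\frac1\ell\sum_{i<\ell}\mathbb P_x(X_{ih}\in E)\ge\frac c\ell\sum_{j=s}^{2s-1}\pi_j(E)\ge c'>0 .$$
This completes the proof. ∎
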